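\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{An Elementary Proof of the Optimal Regret Bound for\\
Bandit Convex Optimization with Two-Point Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

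\begin{document}

\maketitle

\begin{abstract}
  We give a short, self-contained proof of Shamir's regret bound for bandit
  convex optimization with two-point feedback, for non-smooth losses and
  arbitrary norms. Earlier analyses rest on Stokes' theorem for a smoothed
  loss, together with concentration of measure or the Poincar\'e inequality
  on the sphere. Ours needs none of these. A reflection reduces the bias of
  the gradient estimator to a comparison of two slopes on a line, and a
  half-turn, in the manner of Maurey and Pisier, reduces its variance to
  the case of a linear loss. The unspecified constant in the original bound
  becomes $3+\pi^2/4$.
\end{abstract}

\section{Introduction}

Bandit convex optimization with two-point feedback \cite{ADX10} is a game
played for $T$ rounds over a closed convex set $\Wcal\subseteq\reals^d$. In
round $t$, an adversary fixes a hidden convex loss $f_t:\reals^d\to\reals$.
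The learner plays $\bw_t\in\Wcal$, pays $f_t(\bw_t)$, and sees the values of
$f_t$ at two points of its choice. Its performance against a fixed
$\bw^*\in\Wcal$ is measured by the expected average regret
\[
\mathrm{Reg}_T(\bw^*)=
\E\left[\frac1T\sum_{t=1}^T\big(f_t(\bw_t)-f_t(\bw^*)\big)\right].
\]
When the losses are i.i.d.\ with mean $F$, this quantity also bounds
$\E[F(\frac1T\sum_t\bw_t)]-F(\bw^*)$ \cite{CCG04}, so regret bounds carry
over to zero-order stochastic optimization.

Duchi et al.\ \cite{DJWW15} showed that the best possible rate for Euclidean
problems is $\sqrt{d/T}$, up to a logarithmic gap for non-smooth losses.
Shamir \cite{Sha17} removed the gap, and treated general norms, by running
mirror descent with the symmetric estimator of \cite{ADX10},
\begin{equation}\label{eq:est}
\tilde{\bg}=\frac{d}{2\delta}\big(f(\bw+\delta\bu)-f(\bw-\delta\bu)\big)\bu,
\end{equation}
where $\bu$ is uniform on the Euclidean unit sphere and $\delta>0$.

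Besides the usual mirror descent inequality, his proof imports two results.
The mean of $\tilde{\bg}$ is identified with the gradient of a smoothed loss,
by an identity which Flaxman et al.\ \cite{FKM05} derive from Stokes'
theorem. The second moment is bounded by centering the two function values
and integrating the tail bound given by concentration of measure on the
sphere \cite{Led01}; see \cite{JEA25} for this approach in other geometries.
The simplest alternative we know of is due to Akhavan et al.\
\cite[Section~3.1]{ACPT23}, and is also followed in the recent papers
\cite{AGD26,DOLTDG26}. It keeps the smoothed loss, and bounds the Euclidean
second moment using the Poincar\'e inequality on the sphere. Either way, the
crucial factor of $d$ is saved inside a quoted theorem.

This note proves Shamir's theorem for the same algorithm and parameters, with
the following features:
\begin{itemize}
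  \item There is no surrogate loss and no use of Stokes' theorem. The mean
      of $\tilde{\bg}$ is never computed.
  \item There is no appeal to concentration, isoperimetry or a spectral gap.
      We use only the symmetries of the sphere and the second and fourth
      moments of one coordinate.
  \item Every step is proved, including the mirror descent inequality, and
      the constant is explicit.
\end{itemize}

The idea for the bias is visible when $d=1$. There $\tilde{\bg}$ is the slope
of $f$ on $[w-\delta,w+\delta]$. If $w^*<w$, convexity makes this at least
the slope on $[w^*-\delta,w-\delta]$, which is nearly
$(f(w)-f(w^*))/(w-w^*)$. In higher dimensions, we pair $\bu$ with its mirror
image in the hyperplane orthogonal to $\bw-\bw^*$. The chord joining the two
is parallel to $\bw-\bw^*$, so the same comparison applies. Parallel chords
also underlie the textbook proof of the divergence theorem, but with
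convexity at hand there is no need to integrate along them.

The idea for the variance is that the two query points are antipodal, so we
can travel from one to the other along a random half of a great circle. At
each moment, given the position, the direction of travel is uniform in the
tangent space. Its inner product with the gradient at that position is
therefore of order $1/\sqrt d$, however irregularly the gradient varies.
Integrating along a rotation in this way is the device of Maurey and Pisier
for Gaussian measures \cite{Pis86}. Bobkov and Volzone
\cite[Theorem~2.2]{BV24} extend it to general measures, and the rotation
inequality we use could also be deduced from their result. We claim no
novelty for that inequality. The contribution here is to apply the rotation
directly to the two queries, which removes the centering and tail estimates,
and to combine it with the reflection argument.

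\section{Algorithm and Main Results}

Algorithm \ref{alg:main} is the method of \cite{Sha17}. As in that paper,
queries may fall outside $\Wcal$, and the maximum defining $\bw_t$ is taken
to be attained. The loss $f_t$ may depend on earlier rounds, and $\bu_t$ is
drawn independently of $f_t$ and of those rounds.

\begin{algorithm}
\caption{Mirror descent with two-point feedback \cite{Sha17}}
\label{alg:main}
\begin{algorithmic}
  \STATE Parameters: $\eta>0$, a regularizer $r:\Wcal\to\reals$, radii
      $\delta_t>0$
  \STATE $\btheta_1\leftarrow\mathbf{0}$
  \FOR{$t=1,\ldots,T$}
  \STATE Play $\bw_t\leftarrow\arg\max_{\bw\in\Wcal}
      \{\inner{\btheta_t,\bw}-r(\bw)\}$
  \STATE Draw a uniformly random Euclidean unit vector $\bu_t$
  \STATE $\tilde{\bg}_t\leftarrow\frac{d}{2\delta_t}
      \big(f_t(\bw_t+\delta_t\bu_t)-f_t(\bw_t-\delta_t\bu_t)\big)\bu_t$
  \STATE $\btheta_{t+1}\leftarrow\btheta_t-\eta\tilde{\bg}_t$
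  \ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Shamir \cite{Sha17}, with an explicit constant]
\label{thm:main}
Let $\norm{\cdot}$ be a norm on $\reals^d$ with dual norm $\norm{\cdot}_*$,
and let $R,G_2,p_*>0$ be such that:
\begin{enumerate}
  \item\label{it:1} The regularizer is $1$-strongly convex for
      $\norm{\cdot}$, and $\sup_{\Wcal}r-\inf_{\Wcal}r\le R^2$.
  \item\label{it:2} Every loss $f_t$ is convex, with Euclidean Lipschitz
      constant at most $G_2$.
  \item\label{it:3} $\E\norm{\bu_t}_*^4\le p_*^4$.
\end{enumerate}
For any $T\ge1$, run Algorithm \ref{alg:main} with
$\eta=\frac{R}{p_*G_2\sqrt{dT}}$ and any radii
$\delta_t\le p_*R\sqrt{d/T}$. Then every $\bw^*\in\Wcal$ satisfies
\[
\mathrm{Reg}_T(\bw^*)\le\left(3+\frac{\pi^2}{4}\right)p_*G_2R\sqrt{\frac dT}.
\]
\end{theorem}

In \cite{Sha17}, condition \ref{it:1} is written as $\sup_{\Wcal}r\le R^2$,
with the normalization $r\ge0$ left implicit. The form above, also used in
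\cite{ACPT22}, includes that case.\footnote{Some normalization is necessary.
For $d=T=1$, $\Wcal=[-1,1]$, $r(w)=(w^2-1)/2$ and $f_1(w)=w$, the regret
against $w^*=-1$ is $1$, although $\sup_{\Wcal}r\le R^2$ for every $R>0$.}

Both applications in \cite{Sha17} now come with explicit constants. For the
Euclidean norm we may take $p_*=1$, which gives the rate shown to be optimal
in \cite{DJWW15}.

\begin{corollary}
Let $\Wcal$ lie in the Euclidean ball of radius $R$ about the origin, and let
the losses satisfy condition \ref{it:2}. With
$r(\bw)=\frac12\norm{\bw}_2^2$ and the parameters of \thmref{thm:main},
every $\bw^*\in\Wcal$ satisfies
$\mathrm{Reg}_T(\bw^*)\le5.5\,G_2R\sqrt{d/T}$.
\end{corollary}

The second application is to the $1$-norm.

\begin{corollary}
Let $\Wcal$ be the probability simplex in $\reals^d$, $d\ge2$, and let the
losses be convex and $G_1$-Lipschitz for $\norm{\cdot}_1$. With
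$r(\bw)=\sum_iw_i\log(dw_i)$ and the parameters of \thmref{thm:main}, every
$\bw^*\in\Wcal$ satisfies
$\mathrm{Reg}_T(\bw^*)\le13\,G_1\sqrt{d\log^2(d)/T}$.
\end{corollary}
\begin{proof}
On the simplex, $r$ takes values in $[0,\log d]$ and is $1$-strongly convex
for $\norm{\cdot}_1$ \cite[Example~2.5]{SSS12}. Apply \thmref{thm:main} with
$R^2=\log d$, $G_2=\sqrt d\,G_1$ and $p_*=\sqrt{5\log(d)/d}$. The last choice
is justified by the next lemma, which is proved in the appendix and plays no
part in the proof of the theorem.
\end{proof}

\begin{lemma}\label{lem:inf}
For $d\ge2$, a uniformly random Euclidean unit vector $\bu\in\reals^d$
satisfies $\E\norm{\bu}_\infty^4\le25\log^2(d)/d^2$.
\end{lemma}

\section{Proof of Theorem \ref{thm:main}}

We use three lemmas. The first is the standard mirror descent inequality
(e.g.\ \cite{SSS12}), whose usual proof we include for completeness.

\begin{lemma}\label{lem:md}
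Every $\bw^*\in\Wcal$ satisfies
\[
\sum_{t=1}^T\inner{\tilde{\bg}_t,\bw_t-\bw^*}
\le\frac{R^2}{\eta}+\frac\eta2\sum_{t=1}^T\norm{\tilde{\bg}_t}_*^2 .
\]
\end{lemma}
\begin{proof}
Let $\Phi_t=\sup_{\bw\in\Wcal}\{\inner{\btheta_t,\bw}-r(\bw)\}$. The function
in braces is $1$-strongly concave and maximized at $\bw_t$, so it is at most
$\Phi_t-\frac12\norm{\bw-\bw_t}^2$. Hence
\[
\Phi_{t+1}-\Phi_t+\eta\inner{\tilde{\bg}_t,\bw_t}
\le\sup_{\bw\in\Wcal}\left\{\eta\inner{\tilde{\bg}_t,\bw_t-\bw}
-\frac12\norm{\bw_t-\bw}^2\right\}
\le\frac{\eta^2}{2}\norm{\tilde{\bg}_t}_*^2 .
\]
Sum over $t$, and use $\Phi_1=-\inf_{\Wcal}r$ and
$\Phi_{T+1}\ge-\eta\sum_t\inner{\tilde{\bg}_t,\bw^*}-r(\bw^*)$.
\end{proof}

As usual (see \cite[Section~5.2]{Lat24}), it remains to show that the
estimator is an approximate subgradient on average, and has a small second
moment. Both claims concern a single round. We therefore fix
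$\bw\in\reals^d$, $\delta>0$ and a function $f$ satisfying condition
\ref{it:2}, and define $\tilde{\bg}$ by \eqref{eq:est}.

\begin{lemma}[Reflection]\label{lem:bias}
Every $\bw^*\in\reals^d$ satisfies
$\E\inner{\tilde{\bg},\bw-\bw^*}\ge f(\bw)-f(\bw^*)-2\delta G_2$.
\end{lemma}
\begin{proof}
The case $\bw=\bw^*$ is trivial, so write $\bw-\bw^*=\ell\be$ with $\ell>0$
and $\norm{\be}_2=1$. Let $s=\inner{\bu,\be}$, and let $\bu'=\bu-2s\be$ be
the mirror image of $\bu$. The map $\bu\mapsto-\bu'$ is orthogonal and
preserves $s$, so $\E[sf(\bw-\delta\bu)]=\E[sf(\bw+\delta\bu')]$. Since
$s\ne0$ almost surely, this gives
\begin{equation}\label{eq:slope}
\E\inner{\tilde{\bg},\bw-\bw^*}
=\ell d\;\E\left[s^2\cdot
\frac{f(\bw+\delta\bu)-f(\bw+\delta\bu')}{2\delta s}\right].
\end{equation}
If $s>0$, the points $\bw^*+\delta\bu'$, $\bw+\delta\bu'$, $\bw+\delta\bu$
lie on a line in this order, with gaps $\ell$ and $2\delta s$. Slopes of a
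convex function are non-decreasing along a line, and $f$ is $G_2$-Lipschitz,
so
\[
\frac{f(\bw+\delta\bu)-f(\bw+\delta\bu')}{2\delta s}
\ge\frac{f(\bw+\delta\bu')-f(\bw^*+\delta\bu')}{\ell}
\ge\frac{f(\bw)-f(\bw^*)-2\delta G_2}{\ell}.
\]
Exchanging $\bu$ and $\bu'$ negates $s$ and leaves the leftmost quotient
unchanged, so the final bound also holds if $s<0$. Substitute it in
\eqref{eq:slope} and use $\E[s^2]=1/d$.
\end{proof}

For the second moment, recall that if $\bv$ is uniform on the unit sphere of
$\reals^m$, $m\ge1$, then
\begin{equation}\label{eq:linear}
\E\inner{\ba,\bv}^4=\frac{3\norm{\ba}_2^4}{m(m+2)}
\qquad\text{for all }\ba\in\reals^m.
\end{equation}
Indeed, a standard Gaussian vector can be written as $\bn=\norm{\bn}_2\bv$
with independent factors, and it has $\E\inner{\ba,\bn}^4=3\norm{\ba}_2^4$
and $\E\norm{\bn}_2^4=m(m+2)$.

\begin{lemma}[Half-turn]\label{lem:moment}
Under condition \ref{it:3},
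$\E\norm{\tilde{\bg}}_*^2\le\frac{\pi^2}{2}\,d\,p_*^2G_2^2$.
\end{lemma}
\begin{proof}
Let $D=\frac{1}{2\delta}\big(f(\bw+\delta\bu)-f(\bw-\delta\bu)\big)$. By
Cauchy--Schwarz,
$\E\norm{\tilde{\bg}}_*^2=d^2\,\E[D^2\norm{\bu}_*^2]\le
d^2p_*^2\sqrt{\E[D^4]}$, so it suffices to prove
\[
\E[D^4]\le\frac{\pi^4G_2^4}{4d^2}.
\]
For $d=1$ this follows from $|D|\le G_2$, so let $d\ge2$. We may assume that
$f$ is continuously differentiable, since convolution with a narrow bump
function approximates $f$ uniformly without increasing its Lipschitz
constant.

Realize $\bu$ as the first column of a uniformly random orthogonal matrix,
and let $\bv$ be the second column. Put
\[
\bu_\phi=\bu\cos\phi+\bv\sin\phi,\qquad
\bv_\phi=\frac{d\bu_\phi}{d\phi}=-\bu\sin\phi+\bv\cos\phi .
\]
Multiplying the matrix on the right by a fixed rotation preserves its law, so
$(\bu_\phi,\bv_\phi)$ is distributed as $(\bu,\bv)$ for every $\phi$. Since
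$\bu_0=\bu$ and $\bu_\pi=-\bu$,
\[
D=-\frac12\int_0^\pi\inner{\nabla f(\bw+\delta\bu_\phi),\bv_\phi}\,d\phi,
\]
and Jensen's inequality yields
\[
\E[D^4]\le\left(\frac\pi2\right)^4\frac1\pi\int_0^\pi
\E\inner{\nabla f(\bw+\delta\bu_\phi),\bv_\phi}^4\,d\phi
=\frac{\pi^4}{16}\,\E\inner{\nabla f(\bw+\delta\bu),\bv}^4 .
\]
Given $\bu$, the vector $\bv$ is uniform on the unit sphere of $\bu^\perp$,
while the projection of $\nabla f(\bw+\delta\bu)$ onto $\bu^\perp$ is a fixed
vector of length at most $G_2$. By \eqref{eq:linear} with $m=d-1$, the last
expectation is at most $3G_2^4/(d^2-1)\le4G_2^4/d^2$.
\end{proof}

To prove the theorem, apply Lemmas \ref{lem:bias} and \ref{lem:moment} in
round $t$, conditionally on $f_t$ and the earlier rounds. All expectations
exist, because $\norm{\tilde{\bg}_t}_2\le dG_2$ and condition \ref{it:1}
forces $\Wcal$ to be bounded. Using \lemref{lem:bias}, then \lemref{lem:md},
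and then \lemref{lem:moment}, we obtain
\begin{align*}
T\cdot\mathrm{Reg}_T(\bw^*)
&\le\E\left[\sum_{t=1}^T\inner{\tilde{\bg}_t,\bw_t-\bw^*}\right]
+2G_2\sum_{t=1}^T\delta_t\\
&\le\frac{R^2}{\eta}+\frac{\pi^2}{4}\,\eta\,T\,d\,p_*^2G_2^2
+2G_2\sum_{t=1}^T\delta_t .
\end{align*}
For the stated $\eta$ and $\delta_t$, the three terms are at most $1$,
$\pi^2/4$ and $2$ times $p_*G_2R\sqrt{dT}$, respectively. This proves
\thmref{thm:main}. \qed

\appendix

\section{Proof of \lemref{lem:inf}}

Write a standard Gaussian vector in $\reals^d$ as $\bn=\norm{\bn}_2\bu$ with
independent factors, so that
$\E\norm{\bn}_\infty^4=d(d+2)\,\E\norm{\bu}_\infty^4$. Let
$k=\lceil2\log d\rceil$. For $d\ge2$ we have $2\le k\le3\log d$ and
$d^{2/k}\le e$. Also, $\E[n_i^{2k}]=1\cdot3\cdots(2k-1)\le k^k$ by the
inequality of arithmetic and geometric means. Jensen's inequality now gives
\[
d^2\,\E\norm{\bu}_\infty^4\le\E\norm{\bn}_\infty^4
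\le\left(\sum_{i=1}^d\E[n_i^{2k}]\right)^{2/k}
\le d^{2/k}k^2\le9e\log^2d\le25\log^2d ,
\]
which is the claim. \qed

\end{document}
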